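# The Limits of Scalar Clipping in Zeroth-Order Optimization Under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a smooth nonconvex objective on $\mathbb R^d$ can be optimized when every two-point difference quotient is clipped to $[-\tau,\tau]$ before the algorithm sees it. Recent guarantees for scalar clipping let $\tau$ grow as the target gradient norm $\epsilon$ shrinks, whereas implementations keep it fixed. We assume smooth sample losses and weak-$L_p$ gradient noise of size $\sigma$, with $p\in(1,2]$. We ask for constant success probability and take $\epsilon$ small relative to the scales set by the noise and the initial gap.

With one clipped difference per sample and a budget $N$ above an explicit polynomial, the best attainable accuracy is
$$
\Theta\!\left(\sigma^p\Big(\tau\sqrt{d\min\{d,\log N\}}\Big)^{1-p}\right).
$$
In particular, unlimited data leave a floor of order $\sigma^p(d\tau)^{1-p}$. The lower bound covers all adaptive randomized algorithms. The upper bound needs only a new scalar nonlinearity in the usual update.

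For $d\ge2$, a second clipped difference on the same sample removes the floor at every $\tau>0$. Suppose the differences on a sample are requested together and all parameters except $\epsilon$ are fixed. Then the optimal number of samples is $\Theta(\epsilon^{-(p+1)/(p-1)})$, with two differences when $p\le5/3$ and with four when $p<2$.

## 1 Introduction

Our setting is the minimization of an expected loss,
$$
\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[F(x;\xi)],
$$
from difference quotients of the form
$$
Y(x,u,\mu;\xi):=\frac{F(x+\mu u;\xi)-F(x-\mu u;\xi)}{2\mu},\qquad \|u\|=1 .
$$
To handle heavy-tailed noise, El Bakkali, Chayti, Zhang, Rahali and Saadi [1] introduced RSC-ZO. This method draws a fresh sample for each direction and uses the data only through the clipped scalar $\psi_\tau(Y):=\max\{-\tau,\min\{Y,\tau\}\}$. They prove that it finds an $\epsilon$-stationary point under weak-$L_p$ noise.

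**The role of the threshold is unresolved.** Write $R_\epsilon:=\sigma(\sigma/\epsilon)^{1/(p-1)}$. The bound on the clipping bias in [1] is at least of order $d^{1-p/2}\sigma^p\tau^{1-p}$. Accordingly, the threshold prescribed there is at least of order $d^{1/(2(p-1))}R_\epsilon/\sqrt d$, which diverges as $\epsilon\to0$. The experiments in [1] use a fixed threshold chosen from a grid. We ask how far the threshold can be lowered if the clipped scalars are used in the best possible way.

**Why the first-order argument does not apply.** If gradients are clipped to norm $\lambda$, then linear losses with gradients $\lambda e_1$ and $2\lambda e_1$ give the same reply at every point, and an accuracy floor follows. Scalar clipping does not erase magnitudes in this way. A gradient of any size passes unclipped along directions that are nearly orthogonal to it. The data are thus a window into the Radon transform of the gradient distribution, and we must determine what this window reveals about the mean.

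**Contributions.** All results use the assumptions of [1], success probability $2/3$, and the small-$\epsilon$ condition (1) below.

- **A lower bound for every use of clipped scalars.** With one difference per sample, accuracy $\epsilon$ is impossible when $\tau\lesssim R_\epsilon/d$. Two convex instances then produce exactly the same reply distribution for every query. At any threshold, $\exp(\Omega(R_\epsilon^2/(d\tau^2)))$ samples are necessary (Theorem 2.1).

- **A matching method.** When $\tau\gtrsim R_\epsilon/d$, a polynomial times $\exp(O(R_\epsilon^2/(d\tau^2)))$ samples suffice (Theorem 2.3). The accuracy $d^{1-p/2}\sigma^p\tau^{1-p}$ can therefore be improved by a factor of order $d^{p/2}$ and by no more. The full improvement takes exponentially many samples in $d$.

- **No floor with two differences per sample.** For $d\ge2$, two clipped differences on a shared sample reach any accuracy at any fixed threshold. When the differences on a sample are requested together, the optimal exponent of $1/\epsilon$ is $(p+1)/(p-1)$. Two differences attain it for $p\le5/3$. Four attain it for all $p$, up to logarithms at $p=2$ (Theorems 3.1 and 3.2).

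**Comparison with related work.**

*Scalar clipping.* Clipped differences are used for privacy in DPZero [2] and for heavy tails in [1, 3]. Gollapudi, Bertino and Oh [4] study fixed thresholds. They show that, for Gaussian directions, the clipped estimator reweights each sample gradient by a function of its norm. These works analyze particular estimators. We know of no earlier lower bound for all algorithms that see clipped differences. Nor do we know an earlier method that converges from such data at a fixed threshold under general weak-$L_p$ noise.

*Clipping bias and oracle lower bounds.* Koloskova, Hendrikx and Stich [5] determine the bias of first-order clipped SGD. Remedies based on added noise [6] or error feedback [7] act on the gradient before it is clipped. The zeroth-order lower bounds in [8, 9] concern unclipped function values and are polynomial.

*Techniques.* Our lower bounds combine the rare-outlier construction from mean estimation [10] with the duality between moment matching and polynomial approximation [11, 12]. Two facts from tomography underlie Section 2: the interior problem has no unique solution, and Radon inversion is local in odd dimensions [13]. Section 3 uses inverse-probability weights [14], a multilevel decomposition [15], and the SPIDER recursion [16]. For first-order variance reduction under heavy tails, see [17].

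### 1.1 Assumptions

The initial point is $x_0=0$, and we write $G_x:=\nabla F(x;\xi)$.

**Assumption 1.1 (Initial gap).** $f(0)-f_*\le\Delta$, where $f_*:=\inf f$.

**Assumption 1.2 (Sample smoothness).** Almost every $F(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $\mathbb E G_x=\nabla f(x)$.

**Assumption 1.3 (Weak-$L_p$ noise).** For some $p\in(1,2]$, all $x$ and all $t>0$,
$$\mathbb P(\|G_x-\nabla f(x)\|>t)\le(\sigma/t)^p .$$

The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. Throughout, we assume
$$
\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}. \tag{1}
$$

### 1.2 Oracle and algorithm

In one *call*, an algorithm submits $K$ triples $(x_i,u_i,\mu_i)$ with $\|u_i\|=1$ and $\mu_i>0$. The oracle draws one fresh $\xi$ and returns the $K$ numbers $\psi_\tau(Y(x_i,u_i,\mu_i;\xi))$. The triples may depend on all earlier calls, on private randomness and on the problem parameters. They may not depend on replies within the same call.

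Let $N_K(\epsilon,\tau)$ be the least number of calls with which some algorithm outputs $\hat x$ satisfying $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$, on every instance obeying Assumptions 1.1–1.3. It is infinite if no such algorithm exists.

The case $K=1$ contains RSC-ZO with any batch size and momentum. It also contains every adaptive threshold rule bounded by $\tau$. A method that shifts $Y$ by at most $s$ before clipping is covered with threshold $\tau+s$.

Our method for $K=1$ applies a function $h$ to the clipped scalar.

> **Algorithm 1 (Scalar clipping with a response function).**
> Input: $h$, stepsize $\alpha$, radius $\mu$, budget $N$.
> 1. For $t=0,\dots,N-1$, draw $u_t$ uniformly from $\mathbb S^{d-1}$, receive $\bar Y_t=\psi_\tau(Y(x_t,u_t,\mu;\xi_t))$, and set $x_{t+1}=x_t-\alpha\,d\,h(\bar Y_t)u_t$.
> 2. Return a uniformly random point among $x_0,\dots,x_{N-1}$.

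Taking $h$ to be the identity gives base RSC-ZO with batch size one.

### 1.3 Notation

Set
$$
M_\epsilon:=(\sigma/\epsilon)^{\frac p{p-1}},\qquad
R_\epsilon=\epsilon M_\epsilon,\qquad
Q_\epsilon:=d\,\frac{L\Delta}{\epsilon^2}\,M_\epsilon\log\frac\sigma\epsilon .
$$
An outlier of norm $R_\epsilon$ and probability $1/M_\epsilon$ meets the tail bound with equality and moves the mean by $\epsilon$. In particular, $\sigma^pR_\epsilon^{1-p}=\epsilon$.

## 2 Analysis with One Clipped Difference per Sample

**Goal.** We determine the largest gradients whose contribution to the mean can be recovered from clipped projections. We begin with the obstruction.

**Theorem 2.1 (Lower bound).** Assume (1), and let $d\ge1$.

(a) If $\tau\le cR_\epsilon/d$, then $N_1(\epsilon,\tau)=\infty$. More precisely, there are two instances with disjoint sets of $\epsilon$-stationary points whose replies have the same distribution for every query.

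(b) For every $\tau>0$,
$$
N_1(\epsilon,\tau)\ge c\,M_\epsilon\exp\!\left(\frac{cR_\epsilon^2}{d\tau^2}\right).
$$

Both parts hold even if all sample losses are convex and $\mathbb E\|G_x-\nabla f(x)\|^p\le\sigma^p$.

The proof is in Appendix A. The outliers are random multiples of a vector whose projections all have polynomial, or nearly polynomial, densities near zero. We choose the multiplier so that each projection is symmetric inside the clipping window, exactly or approximately, while the mean stays far from zero.

The next statement shows that gradients up to the same scale can be recovered.

**Proposition 2.2 (Response function).** Let $m\le d$ be odd and let $R=\tau\sqrt{md}$. There is an odd, $C^m$-Lipschitz function $h$, constant on $[\tau,\infty)$, such that for $u$ uniform on $\mathbb S^{d-1}$ and every $G\in\mathbb R^d$,
$$
d\,\mathbb E[h(\langle G,u\rangle)u]=w(\|G\|)\,G,
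$$
where
$$
0\le1-w(r)\le C\,\frac{r^2}{R^2},\qquad
c\min\Big\{1,\frac Rr\Big\}\le w(r)\le C\min\Big\{1,\frac Rr\Big\}.
$$
The constants here are absolute.

For comparison, identity (7) below shows that $h=\psi_\tau$ has weight at most $C\tau\sqrt d/r$. The proposition extends the usable range by a factor $\sqrt m$, at a cost $e^{O(m)}$ in variance.

**Theorem 2.3 (Upper bound).** Assume (1) and $\tau\ge CR_\epsilon/d$. Algorithm 1, with the parameters in Appendix B, gives
$$
N_1(\epsilon,\tau)\le C\,Q_\epsilon\exp\!\left(\frac{CR_\epsilon^2}{d\tau^2}\right).
$$

**Corollary 2.4 (Optimal accuracy).** For $2\le N\le\infty$, put
$$\epsilon_N:=\sigma^p\Big(\tau\sqrt{d\min\{d,\log N\}}\Big)^{1-p}.$$
Suppose $\epsilon_N\le c\min\{\sigma,\sqrt{L\Delta}\}$ and $N\ge Q_{\epsilon_N}^2$. With $K=1$ and at most $N$ calls, accuracy $C\epsilon_N$ is attainable and accuracy $c\epsilon_N$ is not.

*Proof.* For $\epsilon=\lambda\epsilon_N$ we have $R_\epsilon=\lambda^{-1/(p-1)}\tau\sqrt{d\min\{d,\log N\}}$. If $\lambda$ is a large constant, Theorem 2.3 applies, and both $CQ_\epsilon$ and the exponential factor are at most $\sqrt N$. If $\lambda$ is a small constant, use Theorem 2.1(a) when $\log N\ge d$ and Theorem 2.1(b) otherwise. ∎

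**Remark 2.5 (Consequences for RSC-ZO).** In the range of the corollary, the smallest usable threshold is of order
$$R_\epsilon\big/\sqrt{d\min\{d,\log N\}}.$$
For fixed $d$, the growth rate $\epsilon^{-1/(p-1)}$ of the threshold in [1] is therefore unavoidable. Its factor $d^{1/(2(p-1))}$ can be removed with $O(Q_\epsilon)$ calls, which is within the query bound of [1] up to logarithms. Lowering the threshold by a further factor $s$ costs $e^{\Theta(s^2)}$, up to the polynomial prefactors. This continues until $s\asymp\sqrt d$, where the problem becomes unsolvable.

## 3 Analysis with Several Clipped Differences per Sample

We now let several directions share a sample. Query two nearly parallel directions in a random plane. If neither reply is clipped, the replies determine the projection of $G_x$ on that plane, up to finite-difference error. The length of this projection in turn determines how likely it was to be observed, so the observation can be reweighted to remove the bias. Large gradients are rarely observed, and this has an unavoidable price.

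**Theorem 3.1 (Lower bound).** Assume (1). For all $d,K\ge1$ and $\tau>0$,
$$
K\,N_K(\epsilon,\tau)\ge \frac{c\,\sigma}{\tau\sqrt d}\left(\frac\sigma\epsilon\right)^{\frac{p+1}{p-1}} .
$$

**Theorem 3.2 (Convergence at every fixed threshold).** Fix $d\ge2$, $p\in(1,2]$ and $L,\Delta,\sigma,\tau>0$. Suppose that either $K=2$ and $p<5/3$, or $K=4$ and $p<2$. Then, for all sufficiently small $\epsilon$,
$$
N_K(\epsilon,\tau)\le \frac{C\sigma\sqrt d}{\tau}\left(\frac\sigma\epsilon\right)^{\frac{p+1}{p-1}} .
$$
Moreover, $N_2=O(\epsilon^{-4})$ for $p\ge5/3$, and $N_4=O(\epsilon^{-3}\log^5(1/\epsilon))$ for $p=2$. The constants in these last two bounds depend on the fixed parameters.

The proofs are in Appendices A and C.

**Remark 3.3 (Query complexity).** The exponent of $1/\epsilon$ in [1] is $(3p-2)/(p-1)$, with a diverging threshold. For $3/2<p<2$, the exponent $\max\{4,(p+1)/(p-1)\}$ obtained with two differences and a fixed threshold is strictly smaller.

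## 4 Discussion and Conclusion

What a fixed threshold costs depends on how samples are shared. With one difference per sample, it imposes a floor of order $\sigma^p(d\tau)^{1-p}$ that no choice of directions, momentum or aggregation can remove. With two differences per sample and $d\ge2$, its cost is polynomial.

**Limitations.** The lower bounds concern algorithms that see only clipped differences, and do not restrict methods that inspect the raw values. The upper bounds use exact arithmetic and known parameters, and are proved at constant confidence. In Section 2, we do not determine the constant in the exponent or the optimal polynomial prefactor. In Section 3, the displayed bounds differ by a factor of order $d$. The optimal exponent for $K\in\{2,3\}$ and $p>5/3$ remains open.

## Appendix A. Proofs of the Lower Bounds

**Roadmap.** We reduce optimization to distinguishing two random vectors from their clipped projections. We then construct a scalar multiplier with vanishing signed inverse moments and use it to build these vectors.

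### A.1 Reduction

**Lemma A.1.** Let $\zeta,\zeta'$ be random vectors, each with $p$-th moment at most $(\sigma/2)^p$ and mean of norm at most $2\sqrt{L\Delta}$. Assume $\|\mathbb E\zeta-\mathbb E\zeta'\|>4\epsilon$. Suppose that for all unit $u_1,\dots,u_K$, the laws of $(\psi_\tau\langle\zeta,u_i\rangle)_{i\le K}$ and $(\psi_\tau\langle\zeta',u_i\rangle)_{i\le K}$ are within total variation distance $\gamma$. Then $N_K(\epsilon,\tau)\ge1/(3\gamma)$.

*Proof.* Let $H$ be the Huber function with $H(0)=0$ whose gradient is the projection of $Lx$ onto the ball of radius $\sigma/2$. It is convex and $L$-smooth. Let $F(x;\xi)$ equal $H(x)$ or $\langle\zeta,x\rangle$, each with probability $1/2$. Then
$$f(x)=\tfrac12\big(H(x)+\langle\mathbb E\zeta,x\rangle\big).$$
Since $\|\mathbb E\zeta\|\le\sigma/2$, the point $-\mathbb E\zeta/L$ minimizes $f$, and the gap is $\|\mathbb E\zeta\|^2/(4L)\le\Delta$. Also $\mathbb E\|G_x\|^p\le(\sigma/2)^p$, so the noise has $p$-th moment at most $\sigma^p$. All three assumptions hold.

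Build a second instance from $\zeta'$. The two population gradients differ by more than $2\epsilon$ everywhere, so no point is $\epsilon$-stationary for both. Couple the two runs call by call, using the same private randomness. After $N$ calls they differ with probability at most $N\gamma$. Success probability $2/3$ on both instances forces $N\gamma\ge1/3$. ∎

For the rest of this appendix, define $q$ and $R$ by
$$qR=24\epsilon,\qquad q(3R)^p=(\sigma/2)^p .$$
Then $R\asymp R_\epsilon$ and $1/q\asymp M_\epsilon$. By (1), $q\le1$ and $24\epsilon\le2\sqrt{L\Delta}$. All our vectors have the form
$$
\zeta=BRrZ,\qquad Z=e_1+W. \tag{2}
$$
Here $B,r,W$ are independent, $B$ is Bernoulli$(q)$, $|r|\le1$, $\mathbb EW=0$ and $\mathbb E\|W\|^2\le4$. Thus $\mathbb E\|\zeta\|^p\le q(3R)^p$ and $\mathbb E\zeta=24\epsilon(\mathbb Er)e_1$, so the size conditions of Lemma A.1 hold.

### A.2 Moment matching

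**Lemma A.2.** For each integer $k\ge1$ there is a random variable $r$ with $1/(7k)\le|r|\le1$ and $\mathbb Er\ge1/8$ such that
$$\mathbb E[\operatorname{sgn}(r)\,r^{-2j}]=0\qquad(0\le j\le k).$$

*Proof.* Put $a=1/(7k)$ and $g(s)=a/\sqrt s$ on $I=[a^2,1]$. Suppose a polynomial $P$ of degree at most $k$ satisfies $|P-g|\le1/8$ on $I$. Markov's polynomial inequality states that $\max_I|P'|\le2k^2|I|^{-1}\max_I|P|$. Since $|P|\le9/8$, it gives $|P'|\le3k^2$ on $I$. Hence
$$\tfrac14\le P(a^2)-P(4a^2)\le9a^2k^2=\tfrac9{49},$$
a contradiction.

So $g$ is at uniform distance at least $1/8$ from these polynomials. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ with $|\nu|(I)=1$ that annihilates them and has $\int g\,d\nu\ge1/8$. Draw $s$ from $|\nu|$ and set $r=\frac{d\nu}{d|\nu|}(s)\,g(s)$. Then $\mathbb Er=\int g\,d\nu$, and $\mathbb E[\operatorname{sgn}(r)r^{-2j}]=a^{-2j}\int s^j\,d\nu=0$. ∎

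**Lemma A.3.** Use this $r$ in (2). Suppose $\langle Z,u\rangle$ has density $\rho$, and let $b=7k\tau/R$. Then
$$
\mathrm{TV}\big(\psi_\tau\langle\zeta,u\rangle,\ \psi_\tau\langle-\zeta,u\rangle\big)
\le4qb\inf_{\deg P\le2k}\ \sup_{|t|\le b}|\rho(t)-P(t)| .
$$

*Proof.* The variable $X=Rr\langle Z,u\rangle$ has density
$$\pi(y)=\mathbb E\left[\frac1{R|r|}\,\rho\Big(\frac y{Rr}\Big)\right].$$
Since $\mathbb E\operatorname{sgn}(r)=0$, we have $\mathbb P(X>0)=1/2$. The atoms of $\psi_\tau(X)$ at $\pm\tau$ therefore have masses $\frac12-\int_0^\tau\pi(\pm y)\,dy$. Consequently,
$$\mathrm{TV}(\psi_\tau(X),\psi_\tau(-X))\le2\int_0^\tau|\pi(y)-\pi(-y)|\,dy .$$

In the formula for $\pi(y)-\pi(-y)$, we may subtract from $\rho$ any polynomial $P$ of degree at most $2k$. Even monomials cancel. An odd monomial $t^{2j-1}$ contributes a multiple of $\mathbb E[\operatorname{sgn}(r)r^{-2j}]=0$.

For $|y|\le\tau$ we have $|y/(Rr)|\le b$. The integrand is thus at most $(14k/R)\sup_{|t|\le b}|\rho-P|$. Integrate and multiply by $\mathbb P(B=1)=q$. ∎

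### A.3 Proof of Theorem 2.1

We apply Lemma A.1 to $\zeta$ and $-\zeta$, whose means are at least $6\epsilon$ apart.

(a) Take $k=d$. Let $W$ consist of the first $d$ coordinates of a uniform point in the ball of radius $2$ in $\mathbb R^{2d+1}$. For every unit $u$,
$$\rho(t)\propto\big(4-(t-u_1)^2\big)^d\qquad(|t|\le1),$$
which is a polynomial of degree $2k$. If $\tau\le R/(7d)$, then $b\le1$, and Lemma A.3 gives total variation distance zero.

(b) Take $W\sim\mathcal N(0,I/d)$ and $k=\lfloor R^2/(196d\tau^2)\rfloor$. First suppose $k\ge1$. Then $db^2\le k/4$, and $\rho(t)=\sqrt d\,\phi(\sqrt d(t-u_1))$ with $\phi$ the standard normal density. Fourier inversion gives $|\phi^{(2k)}|\le(2k-1)!!$. The Taylor polynomial of $\rho$ of degree $2k-1$ therefore has error at most $\sqrt d\,(db^2/2)^k/k!$ on $[-b,b]$. By Lemma A.3, the total variation distance is at most
$$
4qb\sqrt d\,\frac{(k/8)^k}{k!}\le2q\sqrt k\,(e/8)^k\le2q\,2^{-k}.
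$$
If $k=0$, take $r=1$. The distance is then at most $q$, so the same bound holds. Lemma A.1 gives $N_1\ge2^k/(6q)$, as required. ∎

### A.4 Proof of Theorem 3.1

Take $W\sim\mathcal N(0,I/d)$, $\zeta=BRZ$ and $\zeta'=BRZ/2$. The means are $12\epsilon$ apart. The clipped projections agree unless $B=1$ and $|\langle Z,u_i\rangle|<2\tau/R$ for some $i$. Each $\langle Z,u_i\rangle$ has density at most $\sqrt{d/(2\pi)}$, so this event has probability at most $2qK\tau\sqrt d/R$. Lemma A.1 gives
$$KN_K\ge \frac{R}{6q\tau\sqrt d}.$$
Finally, $R/q\asymp R_\epsilon M_\epsilon=\sigma(\sigma/\epsilon)^{(p+1)/(p-1)}$. ∎

## Appendix B. Proofs for the Method with One Difference

### B.1 Preliminary estimates

Sample smoothness gives
$$|Y(x,u,\mu;\xi)-\langle G_x,u\rangle|\le L\mu/2. \tag{3}$$

Let $a=\|\nabla f(x)\|$ and $R\ge\sigma$. Using $\|G_x\|\le2\max\{a,\|G_x-\nabla f(x)\|\}$ and integrating the tail in Assumption 1.3, we obtain
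$$
\begin{aligned}
\mathbb E\min\{\|G_x\|^3/R^2,\|G_x\|\}&\le8a^3/R^2+C\sigma^pR^{1-p},\\
\mathbb E\min\{\|G_x\|,R\}^2&\le4\min\{a,R\}^2+C\sigma^pR^{2-p}\big(1+\log(R/\sigma)\big),\\
\mathbb E\min\{1,\|G_x\|/R\}^4&\le16(a/R)^4+C(\sigma/R)^p .
\end{aligned}\tag{4}
$$

Let $\Pi$ project onto a uniformly random $m$-dimensional subspace, and put $X=(d/m)\|\Pi e_1\|^2$. Since $\|\Pi e_1\|^2$ has $k$-th moment $\prod_{i<k}\frac{m+2i}{d+2i}$,
$$\mathbb EX=1,\qquad\mathbb EX^2\le3,\qquad\mathbb EX^4\le105. \tag{5}$$
For bounded $\phi$ and fixed $G$,
$$
\frac dm\,\mathbb E\big[\phi(\|\Pi G\|)\Pi G\big]=\mathbb E\Big[X\,\phi\big(\|G\|\sqrt{mX/d}\big)\Big]\,G. \tag{6}
$$
Indeed, the left side is parallel to $G$ by symmetry, and its inner product with $G$ identifies the coefficient.

### B.2 Proof of Proposition 2.2

By scaling, take $\tau=1$. Write $m=2\nu+1$. We construct $h$ in dimension $m$ and then average over subspaces.

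*Step 1: a polynomial approximation of the sign.* Let $n$ be the largest odd integer with $4n-3\le m$, so that $n\le m\le9n$. With $T_n$ the Chebyshev polynomial, the Jackson kernel $J(s)=(T_n(s)/(ns))^4$ is an even polynomial of degree $4n-4$. From
$$J(\sin\theta)=\left(\frac{\sin n\theta}{n\sin\theta}\right)^4$$
we get $0\le J(s)\le\min\{1,(ns)^{-4}\}$ on $[0,1]$, and $J\ge(2/\pi)^4$ on $[0,1/n]$.

Hence $P(t):=\int_0^{t/2}J\big/\int_0^1J$ is an odd polynomial of degree at most $m$, and for $0<t\le2$,
$$0\le1-P(t)\le C(mt)^{-2},\qquad P(t)\asymp\min\{1,mt\}.$$

*Step 2: the weight in dimension $m$.* Let $\chi$ equal $0$ on $[0,1/4]$ and $1$ on $[1,\infty)$, with $\chi'(s)$ proportional to $[(s-\frac14)(1-s)]^{\nu+1}$ in between. This function has $\nu+1$ continuous derivatives. Set
$$w_0(r):=1-\chi(r^2)\big(1-P(1/r)\big),$$
which equals $1$ for $r\le1/2$. By Step 1,
$$0\le1-w_0(r)\le Cr^2/m^2,\qquad w_0(r)\asymp\min\{1,m/r\}.$$

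Define
$$V(s):=s^{\nu+1/2}w_0(\sqrt s)=(1-\chi(s))\,s^{\nu+1/2}+\chi(s)\,s^{\nu+1/2}P(s^{-1/2}).$$
Because $P$ is odd and has degree at most $2\nu+1$, the function $s^{\nu+1/2}P(s^{-1/2})$ is a polynomial of degree at most $\nu$. Therefore $V^{(\nu+1)}=0$ on $[1,\infty)$. On $(0,1/4]$ we have $V^{(\nu+1)}(s)=\gamma s^{-1/2}$, where $\gamma=\prod_{i=0}^\nu(i+\frac12)\ge\nu!/2$.

*Step 3: the response.* Define $h$ by
$$h(0)=0,\qquad h'(y)=|y|\,V^{(\nu+1)}(y^2)/\gamma .$$
It is odd and continuously differentiable. It equals $y$ for $|y|\le1/2$ and is constant for $y\ge1$.

To bound $h'$, note that $P$ and $\chi|_{[1/4,1]}$ are polynomials of degree $O(m)$, each bounded by $1$ on a fixed interval. Their coefficients are thus at most $C^m$. So $V|_{[1/4,1]}$ extends analytically to the complex $1/8$-neighborhood of $[1/4,1]$, with modulus at most $C^m$. Cauchy's estimate gives $|V^{(\nu+1)}|\le(\nu+1)!\,8^{\nu+1}C^m$ on this interval. Hence $|h'|\le C^m$.

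Let $v$ and $b$ be uniform on the unit sphere and the unit ball of $\mathbb R^m$, respectively. The divergence theorem gives
$$m\,\mathbb E[h(\langle z,v\rangle)v]=\mathbb E[h'(\|z\|b_1)]\,z. \tag{7}$$
The density of $b_1$ is $\kappa(1-t^2)^\nu$ on $[-1,1]$, for a normalizing constant $\kappa$. The derivatives of $V$ of orders $0,\dots,\nu$ vanish at zero. Substituting $s=r^2t^2$ and using Taylor's formula with integral remainder,
$$
\mathbb E[h'(rb_1)]=\frac{\kappa}{\gamma r^{2\nu+1}}\int_0^{r^2}V^{(\nu+1)}(s)(r^2-s)^\nu\,ds=\frac{\kappa\,\nu!}{\gamma}\,w_0(r).
$$
Taking $r\le1/2$ shows that $\kappa\,\nu!/\gamma=1$.

*Step 4: dimension $d$.* A uniform direction in a uniformly random $m$-dimensional subspace is uniform on $\mathbb S^{d-1}$. By (6) and (7), the required identity holds with
$$w(r)=\mathbb E\big[X\,w_0(m\sqrt X\,r/R)\big].$$
Step 2 and (5) give $0\le1-w(r)\le Cr^2/R^2$ and $w(r)\le CR/r$. For the lower bound on $w$, restrict the expectation to $X\le6$ and use $\mathbb E[X\mathbf 1_{X\le6}]\ge1-\mathbb EX^2/6\ge1/2$. ∎

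### B.3 Proof of Theorem 2.3

Let $R=C_0R_\epsilon$, with $C_0\ge1$ fixed below, and assume $\tau\ge2R/d$. Let $m$ be the least odd integer with $m\ge R^2/(d\tau^2)$. This ratio is at most $d/4$, so $m\le d$.

Take $h$ from Proposition 2.2 with threshold $\tau'=R/\sqrt{md}\le\tau$, and let $A=C^m\ge1$ be its Lipschitz bound. Then $h\circ\psi_\tau=h$. Fix $x$ and write
$$a=\|\nabla f(x)\|,\qquad\bar a=\min\{a,R\},\qquad g^0=d\,h(\langle G_x,u\rangle)u .$$

*Drift.* We have $\mathbb Eg^0=\mathbb E[w(\|G_x\|)G_x]$. If $a\le c_0R$ for a small absolute constant $c_0$, the first line of (4) gives
$$\|\mathbb Eg^0-\nabla f(x)\|\le a/2+CC_0^{1-p}\epsilon .$$

If $a>c_0R$, the event $\|G_x-\nabla f(x)\|\le a/2$ fails with probability at most $(2/(c_0C_0))^p$. On this event, $w(\|G_x\|)\langle G_x,\nabla f(x)\rangle\ge ca\bar a$. Off it, the same quantity is at least $-CaR\ge-Ca\bar a/c_0$. Both constants are absolute.

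Hence there is an absolute $\theta\in(0,1)$ such that, for $C_0$ large enough, both cases give
$$\langle\nabla f(x),\mathbb Eg^0\rangle\ge20\theta\,a\bar a-\theta a\epsilon .$$

*Second moment.* Since $|h(y)|\le A\min\{|y|,\tau'\}$ and $d\tau'^2\le R^2$, the second line of (4) gives
$$
\mathbb E\|g^0\|^2\le A^2d\,\mathbb E\min\{\|G_x\|,R\}^2\le CA^2d\big(\bar a^2+\epsilon^2M_\epsilon\log(\sigma/\epsilon)\big).
$$
Choose $\mu=\theta\epsilon/(dAL)$. By (3), the actual direction $g=d\,h(Y)u$ satisfies $\|g-g^0\|\le\theta\epsilon$. Thus
$$\mathbb E\|g\|^2\le\Sigma\,(a\bar a+\epsilon^2),\qquad\Sigma:=CA^2dM_\epsilon\log(\sigma/\epsilon).$$

*Descent.* Take $\alpha=\theta/(L\Sigma)$. Since $R\ge\epsilon$, we have $a\epsilon\le a\bar a+\epsilon^2$. Smoothness now gives
$$
\begin{aligned}
\mathbb Ef(x-\alpha g)-f(x)&\le-\alpha\theta(20a\bar a-2a\epsilon)+\alpha\theta(a\bar a+\epsilon^2)\\
&\le-\alpha\theta(17a\bar a-3\epsilon^2).
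\end{aligned}
$$
Sum over $N=\lceil\Delta/(\alpha\theta\epsilon^2)\rceil$ steps. At the returned point, $\mathbb E[a\bar a]\le4\epsilon^2/17$. Since $a>\epsilon$ implies $a\bar a>\epsilon^2$, the failure probability is at most $4/17$. Finally, $N\le CA^2Q_\epsilon$ and $m\le2+R^2/(d\tau^2)$. ∎

## Appendix C. Proof of Theorem 3.2

**Roadmap.** We split the planar projection of the gradient into dyadic ranges of its length and estimate each range with inverse-probability weights. Large ranges are expensive to estimate. Their means vary slowly, so they need few updates.

In this appendix, $\epsilon$ is sufficiently small and $O(\cdot)$ may depend on all the fixed parameters. The constants $c,C$ still depend only on $p$.

### C.1 Setup and notation

Put $r_0=\sigma+10\sqrt{L\Delta}+\tau\sqrt d$ and
$$
r_j=2^jr_0,\qquad s_j=r_j/\sqrt d,\qquad\pi_j=(\sigma/r_j)^p+16^{-j},\qquad\beta_j=d\,\pi_js_j/\tau .
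$$
Note that $s_j\ge\tau$. Let $J$ be the first index with $r_J\ge C_0R_\epsilon$, for a large constant $C_0$.

With $\omega(s)=\min\{1,(2-s)_+\}$, define
$$
\Phi_0(z)=\omega(\|z\|/s_0)\,z,\qquad
\Phi_j(z)=\big[\omega(\|z\|/s_j)-\omega(\|z\|/s_{j-1})\big]z\quad(j\ge1).
$$
Each $\Phi_j$ is $4$-Lipschitz and vanishes for $\|z\|\ge2s_j$. For $j\ge1$ it also vanishes for $\|z\|\le s_j/2$.

Draw a uniformly random orthonormal pair $(u,v)$. Let $\Pi$ project onto its span, and set $z_x=\Pi G_x$. Define
$$
\Gamma(a)=\Big(1-\frac{2|a|}\tau\Big)_+,\qquad
\bar\Gamma(s)=\frac1{2\pi}\int_0^{2\pi}\Gamma(s\cos t)\,dt,\qquad
\Lambda(z)=\frac{\Gamma(\langle z,u\rangle)}{\bar\Gamma(\|z\|)} .
$$
Given $\Pi$ and $\xi$, the vector $u$ is uniform on a circle. Since $0\le\Gamma\le1$ and $\bar\Gamma(s)\ge c\min\{1,\tau/s\}$,
$$
\mathbb E[\Lambda(z_x)\mid\Pi,\xi]=1,\qquad
\mathbb E[\Lambda(z_x)^2\mid\Pi,\xi]\le C(1+\|z_x\|/\tau). \tag{8}
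$$

Let $b_j(x)=\frac d2\mathbb E\Phi_j(z_x)$. Our ideal estimators are
$$
U_j(x)=\tfrac d2\Lambda(z_x)\Phi_j(z_x),\qquad
D_j(x,y)=\tfrac d2\Lambda(z_x)\big(\Phi_j(z_y)-\Phi_j(z_x)\big).
$$
By (8), their means are $b_j(x)$ and $b_j(y)-b_j(x)$.

### C.2 Estimator bounds

**Lemma C.1.** Suppose $\|\nabla f(x)\|,\|\nabla f(y)\|\le r_0$. Then:

1. $\|\nabla f(x)-\sum_{j\le J}b_j(x)\|\le\epsilon/300$.
2. $\mathbb E\|U_j(x)\|^2\le C\beta_jr_j^2$.
3. $\|b_j(y)-b_j(x)\|\le C\pi_jL\|y-x\|$.
4. If $L\|y-x\|\le\tau/8$, then $\mathbb E\|D_j(x,y)\|^2\le C\beta_jL^2\|y-x\|^2$.

*Proof.* The difference in item 1 equals $\frac d2\mathbb E[(1-\omega(\|z_x\|/s_J))z_x]$. Use $1-\omega(s)\le\min\{1,s^2\}$, followed by (6), (5) and (4). The norm is at most $C(r_0^3/r_J^2+\sigma^pr_J^{1-p})$. The first term is $o(\epsilon)$, and the second is at most $CC_0^{1-p}\epsilon$. This proves item 1 for large $C_0$.

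Let $I$ be the event that $\Phi_j(z_x)$ or $\Phi_j(z_y)$ is nonzero. For $j\ge1$, Markov's inequality and the bound on $\mathbb EX^4$ in (5) give
$$
\mathbb P(I\mid\xi)^{1/2}\le C\min\{1,\|G_x\|/r_j\}^4+C\min\{1,\|G_y\|/r_j\}^4 .
$$
By (4), $\mathbb E[\mathbb P(I\mid\xi)^{1/2}]\le C\pi_j$. This also holds for $j=0$, since $\pi_0\ge1$.

Let $e,e'$ be vectors of norm at most one that depend only on $\xi$. Conditional Hölder and (5) now yield
$$
\mathbb P(I)\le C\pi_j,\qquad d\,\mathbb E\big[\|\Pi e\|\,\|\Pi e'\|\,\mathbf 1_I\big]\le C\pi_j. \tag{9}
$$
By (8) and (9), $\mathbb E\|U_j\|^2\le Cd^2(s_j/\tau)s_j^2\pi_j$, which is item 2.

For the remaining items, note that
$$\|\Phi_j(z_y)-\Phi_j(z_x)\|\le4\|\Pi(G_y-G_x)\|\mathbf 1_I,\qquad\|G_y-G_x\|\le L\|y-x\| .$$
The vector on the left lies in the range of $\Pi$, so its inner product with a unit vector $e$ equals its inner product with $\Pi e$. Item 3 follows from (9). In item 4 we have $\|z_x\|\le2s_j+\tau/8\le3s_j$ on $I$, so (8) and (9) give the bound. ∎

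**Lemma C.2 (Implementation).** Let $\gamma>0$ and $j\le J$. One call with $K=2$ computes $U_j(x)$ with error at most $\gamma$ almost surely. If $L\|y-x\|\le\tau/8$, one call with $K=4$ does the same for $D_j(x,y)$.

*Proof.* Let $\varphi=\tau/(32s_J)$ and $u'=u\cos\varphi+v\sin\varphi$. Query the directions $u,u'$ at $x$, and for $D_j$ also at $y$.

Let $\tilde z_x$ be the vector in the plane whose inner products with $u,u'$ are the two *unclipped* differences at $x$. Define $\tilde z_y$ likewise. By (3), both are within $CL\mu/\varphi$ of the true projections. For small $\mu$ we therefore have $\|\tilde z_y-\tilde z_x\|\le\tau/4$.

Let $\tilde U_j,\tilde D_j$ be the estimators evaluated at $\tilde z$. If $\tilde D_j\ne0$, then
$$|\langle\tilde z_x,u\rangle|<\tau/2,\qquad|\langle\tilde z_y,u\rangle|<3\tau/4,\qquad\|\tilde z_x\|,\|\tilde z_y\|\le3s_J .$$
Replacing $u$ by $u'$ changes each inner product by at most $3s_J\varphi<\tau/8$. So all four differences lie in $(-\tau,\tau)$. The same argument applies to the two differences in $\tilde U_j$.

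The following rule thus computes $\tilde U_j$ or $\tilde D_j$ exactly from the clipped replies. Return zero if any reply equals $\pm\tau$, and otherwise evaluate the formula.

The formulas are locally Lipschitz and have bounded support, on the plane and on the convex set $\{(z,z'):\|z-z'\|\le\tau/4\}$ respectively. They are therefore Lipschitz, with constants depending only on $d,\tau,s_J$. A sufficiently small $\mu$, chosen independently of the instance, makes the error at most $\gamma$. ∎

### C.3 The method and its convergence

Set
$$\eta=\frac{\epsilon}{50L},\qquad T=\Big\lceil\frac{25\Delta}{\eta\epsilon}\Big\rceil,\qquad\theta_j=\frac1{(j+1)^2}+\frac1{(J-j+1)^2}.$$
Then $\sum_{j\le J}\theta_j<4$. For small $\epsilon$, we also have $L\eta\le\tau/8$ and $T\eta\epsilon\le50\Delta$.

For each $j\le J$, the method keeps an estimate $g_{t,j}$ of $b_j(x_t)$. At times divisible by a period $T_j$, it sets $g_{t,j}$ to the average of
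$$n_j=\big\lceil C\beta_jr_j^2/(\theta_j\epsilon)^2\big\rceil$$
fresh copies of $U_j(x_t)$. The period and the update at other times depend on $K$.

- For $K=2$, take $T_j=\lceil c\theta_j/\pi_j\rceil$ and keep $g_{t,j}=g_{t-1,j}$.
- For $K=4$, take $T_j=\lceil r_j/\epsilon\rceil$ and add to $g_{t-1,j}$ the average of $m_j=\lceil C\beta_jT_j/\theta_j^2\rceil$ fresh copies of $D_j(x_{t-1},x_t)$.

All estimators are implemented by Lemma C.2 with $\gamma=\epsilon/(300T(J+1))$. With $g_t=\sum_jg_{t,j}$, the update is $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with no move if $g_t=0$. The output is $x_t$ for a uniformly random $t<T$.

*Tracking error.* Let $S$ be the smaller of $T$ and the first time at which $f(x_t)-f_*>50\Delta$. For $t<S$,
$$\|\nabla f(x_t)\|^2\le2L(f(x_t)-f_*)\le r_0^2,$$
so Lemma C.1 applies. The event $\{t<S\}$ is determined before the samples of step $t$ are drawn. Hence the centered ideal averages, multiplied by the indicators of these events, are martingale differences.

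By items 2–4 of Lemma C.1, the expected ideal error of level $j$ on $\{t<S\}$ is at most
$$
C\sqrt{\beta_jr_j^2/n_j}+
\begin{cases}
C\pi_j(T_j-1)\,\epsilon,&K=2,\\[2pt]
C\epsilon\sqrt{\beta_jT_j/m_j},&K=4.
\end{cases}
$$
Choose the constants in $n_j,T_j,m_j$ so that this is at most $\theta_j\epsilon/1200$. Sum over $j$, and add the truncation and implementation errors. For $e_t=g_t-\nabla f(x_t)$, we obtain
$$\mathbb E\big[\|e_t\|\mathbf 1_{t<S}\big]\le\epsilon/100 .$$

*Descent.* Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|e_t\|+L\eta^2/2 .$$
Summing over $t<S$,
$$
\mathbb E\Big[f(x_S)-f_*+\eta\sum_{t<S}\|\nabla f(x_t)\|\Big]\le\Delta+0.03\,T\eta\epsilon\le0.07\,T\eta\epsilon\le3.5\Delta .
$$
Markov's inequality gives $\mathbb P(S<T)\le0.07$. It also bounds by $0.07$ the probability that the output index is below $S$ and the gradient there has norm above $\epsilon$. The method therefore fails with probability at most $0.14$.

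### C.4 Complexity consequence

The estimates at time zero use
$$
\sum_jn_j\le J+1+\frac{C\sqrt d}{\tau\epsilon^2}\sum_j\frac{\sigma^pr_j^{3-p}+2^{-j}r_0^3}{\theta_j^2}
\le\frac{C\sigma\sqrt d}\tau\Big(\frac\sigma\epsilon\Big)^{\frac{p+1}{p-1}}+O(\epsilon^{-2})
$$
calls. Here we used $\theta_j^{-1}\le(J-j+1)^2$ for the first summand and $\theta_j^{-1}\le(j+1)^2$ for the second.

For the later steps, note that
$$T=O(\epsilon^{-2}),\qquad\pi_j=O(2^{-pj}),\qquad\beta_j=O(2^{(1-p)j}),\qquad2^J=O(\epsilon^{-1/(p-1)}).$$

For $K=2$, the later steps cost at most
$$
T\sum_j\frac{n_j}{T_j}=O\Big(\epsilon^{-4}\sum_j2^{(3-2p)j}\theta_j^{-3}\Big).
$$
This is $O(\epsilon^{-4})$ for $p>3/2$. For $p\le3/2$ it is $O(\epsilon^{-(2p-1)/(p-1)})$ up to logarithms. It is therefore $o(\epsilon^{-(p+1)/(p-1)})$ whenever $p<5/3$. For $p\ge5/3$, the total is $O(\epsilon^{-4})$.

For $K=4$, the later steps cost at most
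$$
T\sum_j\Big(\frac{n_j}{T_j}+m_j\Big)=O\Big(\epsilon^{-3}\sum_j2^{(2-p)j}\theta_j^{-2}\Big).
$$
For $p<2$ this is $O(\epsilon^{-(2p-1)/(p-1)})=o(\epsilon^{-(p+1)/(p-1)})$. For $p=2$ it is $O(\epsilon^{-3}\log^5(1/\epsilon))$. This proves all cases of Theorem 3.2. ∎
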